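\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\FRIS}{$1\mid\rep\mid\min_j\sum_i Z_{i,j}$}
\newcommand{\EM}{\textsc{Exact Matching}}
\newcommand{\VM}{\textsc{Vector Matching}}

\title{Fair Repetitive Interval Scheduling\\ and the Max Leaf Number of the Conflict Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair repetitive interval scheduling, each of $n$ clients requests a time interval on each of $m$ days, and a single machine has to serve every client on at least $k$ days. The overall conflict graph joins two clients if their requests overlap on some day. Heeger, Hermelin, Itzhaki, Molter, and Shabtay proved that the problem is NP-hard when this graph has treewidth at most six, and that it is fixed-parameter tractable in~$n$. We study how far these results can be improved. The answer depends on the largest number $\ell$ of leaves of a tree contained in the graph.

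We show that \emph{every} connected graph can serve as the overall conflict graph in an encoding of any 3-SAT formula whose size is a small constant times its value of~$\ell$. In particular, the problem is NP-hard on stars and on trees of maximum degree three. On the other hand, we give a randomized algorithm running in $(m+1)^{O(\ell)}n^{O(1)}$ time. Thus, on any class closed under topological minors, the problem is in RP if $\ell$ is bounded and NP-complete otherwise. We prove two limits on improving the algorithm, both already on subdivided stars. Its exponent is optimal up to a constant factor under the randomized Exponential Time Hypothesis, and deterministic polynomial time is achievable for every fixed $\ell$ if and only if \EM\ in general graphs is in~P.
\end{abstract}

\section{Introduction}

A provider who serves the same clients day after day can make up for a rejection on one day by granting a request on another. This makes it possible to promise every client a minimum level of service, but it also ties the daily decisions together. Rejecting a client today restricts the choices available to that client's competitors tomorrow, and the effect spreads along chains of competing clients.

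One may therefore hope that fair schedules are easy to find when the pattern of competition is simple. In this paper we ask how simple the pattern has to be in the case of just-in-time scheduling. It turns out that acyclicity is not enough, even together with bounded degree. What matters is the total amount of branching.

\subsection{Fair Repetitive Interval Scheduling}

Fair repetitive scheduling was introduced in~\cite{equitable,fairness}; see~\cite{koren} for recent results on completion times, waiting times, and tardiness. We work with the just-in-time model of Heeger, Hermelin, Itzhaki, Molter, and Shabtay~\cite{source}. On day $i$, the job of client $j$ has processing time $p_{i,j}$ and due date $d_{i,j}$. The client is either \emph{served}, in which case the job occupies the machine during $(d_{i,j}-p_{i,j},d_{i,j}]$ and we write $Z_{i,j}=1$, or \emph{rejected}, in which case $Z_{i,j}=0$.

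\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
Fair Repetitive Interval Scheduling (\FRIS)\\[4pt]
\begin{tabular}{@{}lp{0.84\textwidth}@{}}
Input: & A job for each of $n$ clients on each of $m$ days, and an integer $0\le k\le m$.\\
Question: & Can we serve a set of clients with pairwise disjoint intervals on each day, so that $\sum_i Z_{i,j}\ge k$ for every client $j$?
\end{tabular}
\end{minipage}}\end{center}

Such a schedule is called \emph{$k$-fair}. Two clients are adjacent in the \emph{overall conflict graph} if their intervals intersect on at least one day. Three results about this graph are proved in~\cite[Theorem~4]{source}. The problem is NP-hard when the treewidth $\tau$ is bounded by a constant (the proof gives $\tau\le 6$), it is fixed-parameter tractable (FPT) in $m+\tau$, and it is FPT in $n$. To our knowledge, these are the strongest results known for restrictions of the overall conflict graph. When $m$ and $k$ are arbitrary, they yield polynomial time only for graphs with very small components, and they leave open the complexity on trees and even on paths.

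\subsection{Matchings with Side Constraints}

Our results connect the problem to \EM. Here one is given a graph with red and blue edges and asks for a perfect matching with a prescribed number of red edges. The problem was posed by Papadimitriou and Yannakakis~\cite{py} and belongs to RP~\cite{mvv}. Recent preprints announce deterministic algorithms taking polynomial time on bipartite graphs~\cite{du} and subexponential time on general graphs~\cite{goel}. As far as we know, membership in P is still open for general graphs.

Camerini, Galbiati, and Maffioli~\cite{cgm} gave randomized pseudo-polynomial algorithms for matchings with exact side constraints. Lassota and Ligthart~\cite{ll} extended these to matching integer programs with additional rows, and proved W[1]-hardness in the number of such rows. An earlier link between \EM\ and scheduling, for a different problem with cyclic shifts, is due to Hochbaum and Levin~\cite{hl}.

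\subsection{Our Contribution}

The \emph{max leaf number} $\ell(G)$ is the largest number of leaves of a tree that is a subgraph of~$G$; see~\cite{ecology} for its use as a parameter. A \emph{comb} is a path with one pendant vertex attached to each of its vertices. A \emph{spider} is a subdivided star, and its \emph{legs} are the paths from the center to the leaves.

Our first result, proved in Section~\ref{sec:many}, says that many leaves suffice for hardness, whatever the rest of the graph looks like.

\begin{theorem}\label{thm:many}
There are a constant $c$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$ with $s$ clauses and any connected graph $G$ with $\ell(G)\ge cs$, the algorithm outputs an instance of \FRIS\ whose overall conflict graph is exactly $G$, and which is a YES instance if and only if $\varphi$ is satisfiable.
\end{theorem}

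Hence the problem is NP-hard on stars, on combs, on square grids, and on complete graphs. This lowers the treewidth in the hardness result of~\cite{source} from six to one, which is best possible. It also gives hardness for vertex cover number one and for bandwidth two.

In Section~\ref{sec:few} we show that graphs with few leaves are tractable, regardless of the size of their components.

\begin{theorem}\label{thm:few}
Let $\ell\ge 2$ bound the max leaf number of the overall conflict graph. Then \FRIS\ can be decided
\begin{itemize}
\item[$(i)$] in $(m+1)^{O(\ell)}n^{O(1)}$ time by a randomized algorithm that never accepts a NO instance and accepts a YES instance with probability at least $1/2$, and
\item[$(ii)$] for every fixed $\ell$, in deterministic polynomial time with an oracle for \EM.
\end{itemize}
\end{theorem}

This theorem depends on the jobs being intervals. If the conflicts of a day may form an arbitrary forest, the problem is NP-hard already for $\ell=3$ (Proposition~\ref{prop:forests}). Theorems~\ref{thm:many} and~\ref{thm:few} together yield a dichotomy, which covers in particular all minor-closed classes.

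\begin{theorem}\label{thm:dichotomy}
Let $\mathcal C$ be a class of graphs closed under topological minors. The restriction of \FRIS\ to overall conflict graphs from $\mathcal C$ is in RP if the max leaf number is bounded on $\mathcal C$, and it is NP-complete otherwise.
\end{theorem}

Unlike the FPT algorithm for $n$ in~\cite{source}, our algorithm has its parameter in the exponent, and it uses randomness. Section~\ref{sec:spiders} gives lower bounds that account for both.

\begin{theorem}\label{thm:spiders}
Consider \FRIS\ on instances whose overall conflict graph is a spider.
\begin{itemize}
\item[$(i)$] The problem is W[1]-hard with respect to the number of legs.
\item[$(ii)$] Under the Exponential Time Hypothesis (ETH), there is a $\delta>0$ such that, for every sufficiently large fixed $\ell$, the case of at most $\ell$ legs has no $O((n+m)^{\delta\ell})$-time algorithm. Under randomized ETH, the same holds for randomized algorithms.
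\item[$(iii)$] \EM\ in general graphs has a polynomial-time many-one reduction to the case of nine legs.
\end{itemize}
\end{theorem}

Consequently, for each fixed $\ell\ge 9$, the problem on graphs of max leaf number at most $\ell$ is in P if and only if \EM\ is in P.

\section{Conflict Graphs and Rigid Days}\label{sec:prelim}

Let $V$ be the set of clients. As in~\cite{source}, we identify day $i$ with its \emph{conflict graph} $G_i=(V,E_i)$, the intersection graph of that day's intervals. The overall conflict graph is $G=(V,E_1\cup\dots\cup E_m)$. The clients served on day $i$ form an independent set of $G_i$, so the rejected clients form a vertex cover. A schedule is $k$-fair if nobody is rejected more than $m-k$ times. We write $N(v)$ for the neighborhood of $v$ in $G$, and $N[S]$ for a set $S$ together with all its neighbors.

In the reductions of Sections~\ref{sec:many} and~\ref{sec:spiders}, each day consists of isolated vertices and at most one \emph{caterpillar}, that is, a path with additional pendant vertices. Such a graph is an interval graph: represent the path by a chain of long intervals, and place a unit interval for each pendant vertex inside the private part of its neighbor's interval. It therefore suffices to specify the graphs.

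Our reductions need a separate rejection budget $r_v$ for each client. In~\cite{source}, individual requirements are simulated by two new clients who may conflict with everyone. We cannot do this, since we have to preserve the overall conflict graph. Instead, we use a weighting argument in the spirit of complementary slackness. For $w\colon V\to\mathbb Z_{\ge0}$ and $S\subseteq V$, let $w(S)=\sum_{v\in S}w(v)$.

\begin{definition}
A graph $H$ on $V$ is \emph{rigid} with respect to $w$ if the following hold.
\begin{itemize}
\item Apart from isolated vertices, $H$ consists of a tree $F$ with at least one edge, called the \emph{frame}, and of pendant vertices of weight $0$ attached to $F$, called \emph{guards}.
\item There are positive numbers $\pi(e)$, $e\in E(F)$, such that $w(v)=\sum_{e\in E(F):\,v\in e}\pi(e)$ for every $v\in V(F)$.
\end{itemize}
The two classes of the bipartition of $F$ are its \emph{sides}. Both have weight $\cost(H):=\sum_{e\in E(F)}\pi(e)$.
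\end{definition}

\begin{lemma}\label{lem:rigid}
Let $G$ be a graph on $V$, let $H_1,\dots,H_\mu$ be subgraphs of $G$ that are rigid with respect to $w$, and let $r_v\in\mathbb Z_{\ge0}$ for $v\in V$. Suppose that
\begin{itemize}
\item[\rm(W1)] $\sum_{v}w(v)r_v=\sum_i\cost(H_i)$, and
\item[\rm(W2)] $w(N(v))>w(v)$ whenever $w(v)>0$.
\end{itemize}
In time polynomial in $|V|+\mu+\max_v r_v$, we can append stars and edgeless graphs to the list $H_1,\dots,H_\mu$ and choose $k$ so that the following holds. The union of all the days is $G$, and a $k$-fair schedule exists if and only if one can choose a side $X_i$ of the frame of each $H_i$ such that
\begin{itemize}
\item[\rm(a)] every $v$ with $w(v)>0$ lies in exactly $r_v$ of the sets $X_i$, and
\item[\rm(b)] for every $v$ with $w(v)=0$, there are at most $r_v$ indices $i$ for which $v$ is a guard of $H_i$ attached to a vertex outside $X_i$.
\end{itemize}
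\end{lemma}

\begin{proof}
Let $r=1+\max_v r_v$. For every $v$, add $r-r_v\ge1$ \emph{star days of $v$}, on which exactly the edges of $G$ incident with $v$ are present. Add also $r$ edgeless days, and let $k=m-r$, where $m$ is the total number of days. The union of the days is $G$, and each client may be rejected $r$ times.

$(\Leftarrow)$ On day $H_i$, reject $X_i$ and the guards attached to vertices outside $X_i$. On each star day of $v$, reject $v$. These sets are vertex covers, and by (a) and (b) no client is rejected more than $r$ times.

$(\Rightarrow)$ Take a $k$-fair schedule. The weight rejected over all days is at most $r\cdot w(V)$. If $X$ is the set rejected on day $H_i$, and $F$ is the frame of that day, then
\begin{equation}\label{eq:cover}
w(X)\ \ge\ \sum_{e\in E(F)}\pi(e)\,|e\cap X|\ \ge\ \cost(H_i).
\end{equation}
On a star day of $v$, either $v$ or all of $N(v)$ is rejected, so by (W2) the rejected weight is at least $w(v)$. On an edgeless day it is at least $0$. By (W1), these lower bounds add up to
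\[
\sum_v w(v)r_v+\sum_v w(v)(r-r_v)=r\cdot w(V).
\]
Hence all of them are attained, and every client of positive weight is rejected exactly $r$ times.

Equality in~\eqref{eq:cover} means that $X$ contains exactly one end of each edge of $F$ and no vertex of positive weight outside $F$. As $F$ is connected, the vertices of positive weight in $X$ form a side $X_i$.

Suppose that $v$ has positive weight or is a guard of some $H_i$. Then $w(N(v))>w(v)$, in the second case because $v$ has a neighbor in a frame. So $v$ is rejected on all its star days, which leaves at most $r_v$ rejections for $H_1,\dots,H_\mu$. This gives (b). Moreover, since the lower bounds are attained, a client of positive weight is rejected on no added day other than its own star days. This gives (a).
\end{proof}

\section{Graphs with Many Leaves}\label{sec:many}

In this section we prove Theorem~\ref{thm:many}. We place the variables and clauses at leaves of a spanning tree and use the tree paths between them as frames. The logical constraints are checked by guards, which are supplied by the following lemma. A vertex counts as a descendant of itself.

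\begin{lemma}\label{lem:block}
List the leaves of a rooted tree in depth-first order, and let $L$ be a block of $2^{11}$ consecutive leaves. In polynomial time we can find a leaf $x\in L$ and nine vertices, each of which has its parent on the path from the root to $x$ and all its descendant leaves in $L\setminus\{x\}$.
\end{lemma}

\begin{proof}
Walk down from the root, always moving to a child with the most descendants in $L$, until a leaf $x\in L$ is reached. Suppose that $d$ children of the current vertex have descendants in $L$. Then we leave $d-1$ of them behind, and the number of descendants in $L$ drops by a factor of at most $d\le2^{d-1}$. This number goes from $2^{11}$ to $1$, so at least $11$ such children are left behind.

Their sets of descendant leaves are pairwise disjoint ranges of the list, each meeting $L$ and avoiding $x$. A range that meets $L$ without being contained in $L$ includes the first or the last leaf of $L$. Hence all but at most two of the ranges are contained in $L\setminus\{x\}$.
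\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
By Tovey's transformation~\cite{tovey}, which keeps the size of the formula in $O(s)$, we may assume that every variable occurs in one to three clauses and that every clause has one to three literals, on distinct variables. We may also assume that there are at least two clauses.

\medskip\noindent\emph{Terminals.}
The algorithm of Lu and Ravi~\cite{luravi} finds in polynomial time a spanning tree $T$ of $G$ with $\Lambda\ge\ell(G)/3$ leaves. Root $T$ at an inner vertex $\rho$ such that no component of $T-\rho$ contains more than $\Lambda/2$ leaves of $T$. Collecting components until their leaves number at least $\Lambda/4$ splits the components into two groups with at least $\Lambda/4$ leaves each. List the leaves in a depth-first order that finishes the first group before entering the second.

If $c$ is large enough, we can select disjoint blocks of $2^{11}$ consecutive leaves, one in the first group for each variable and one in the second group for each clause. Apply Lemma~\ref{lem:block} to each block. We call the resulting leaf a \emph{terminal} and identify it with its variable or clause. We call the nine other vertices its \emph{reserve}. The reserves are pairwise disjoint, and no vertex of a reserve has a terminal as a descendant.

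\medskip\noindent\emph{Days.}
For each occurrence of a variable $x$ in a clause $C$, create two days $(x,C,0)$ and $(x,C,1)$. The frame of both is the path $P_{x,C}$ from $x$ to $C$ in $T$. This path passes through $\rho$ and avoids all reserves. For a terminal $t$, let $o(t)$ be the number of occurrences involving $t$, and let $D(t)$ be the set of the corresponding $2o(t)$ days. We declare some subsets of $D(t)$ \emph{forbidden}:
\begin{itemize}
\item For a variable $x$, these are the at most nine pairs $\{(x,C,0),(x,C',1)\}$, where $C=C'$ is allowed.
\item For a clause $C$, there is one forbidden set. It consists of the days $(x,C,b)$ such that setting $x$ to $b$ falsifies the literal of $x$ in $C$.
\end{itemize}
Color $T$ properly in black and white. To each forbidden set $A\subseteq D(t)$ assign its own vertex $g$ from the reserve of $t$. The parent of $g$ lies on the frame of every day in $D(t)$.
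\begin{itemize}
\item If the parent is white, attach $g$ to it on the days in $A$, and let $r_g=|A|-1$.
\item If the parent is black, attach $g$ to it on the days in $D(t)\setminus A$, and let $r_g=o(t)-1$.
\end{itemize}
For every other vertex $v$, let $r_v$ be the number of occurrences $(x,C)$ with $v\in P_{x,C}$. Apart from isolated vertices, each day is a caterpillar in $T$.

\medskip\noindent\emph{Weights.}
Let $T'$ be the union of the frames. It is a tree whose leaves are the terminals. Give weight $1$ to the terminals, weight $2$ to the other vertices of $T'$, and weight $0$ to the rest. Every day is then rigid with $\pi\equiv1$. Each occurrence contributes $w(V(P_{x,C}))=2|E(P_{x,C})|$ to both sides of (W1).

To check (W2), note that a terminal has a neighbor of weight $2$. Any other vertex of $T'$ has at least two neighbors in $T'$. Their total weight can be as small as $2$ only if $T'$ is a path on three vertices, and this is impossible because there are at least three terminals.

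So Lemma~\ref{lem:rigid} produces an instance with overall conflict graph $G$. It remains to show that (a) and (b) can be met if and only if $\varphi$ is satisfiable. Call a day \emph{on} if the chosen side of its frame is the black one, and \emph{off} otherwise. We use the following observation.
\begin{quote}
$(*)$ If exactly $o(t)$ days of $D(t)$ are on, then the guard of a forbidden set $A\subseteq D(t)$ satisfies (b) if and only if some day of $A$ is off.
\end{quote}
Indeed, for a white parent, (b) says that at most $|A|-1$ days of $A$ are on. For a black parent, it says that at most $o(t)-1$ of the $o(t)$ off days in $D(t)$ lie outside $A$.

\medskip
$(\Leftarrow)$ Given a satisfying assignment, turn $(x,C,b)$ on exactly if $x$ has value $b$. Each vertex of $P_{x,C}$ lies in the chosen side on exactly one of the two days of this occurrence, so (a) holds. Every forbidden set contains an off day, so (b) holds by $(*)$.

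$(\Rightarrow)$ Assume (a) and (b). A terminal $t$ lies in the chosen side on exactly $o(t)$ of its $2o(t)$ days, so exactly $o(t)$ of them are on, whichever color $t$ has. By $(*)$, every forbidden set contains an off day. For a variable $x$, all on days in $D(x)$ therefore have the same last entry $b_x$. As there are $o(x)$ of them, they are precisely the days $(x,C,b_x)$. Set each $x$ to $b_x$. The forbidden set of a clause $C$ contains an off day $(x,C,b)$. Then $b_x\ne b$, so $x$ satisfies $C$.
\end{proof}

\section{Graphs with Few Leaves}\label{sec:few}

We now prove Theorem~\ref{thm:few}. The components of $G$ can be solved separately, with $O(\log n)$ repetitions for each to control the error. A component with one vertex is trivial. So let $G$ be connected, with at least two vertices and $\ell(G)\le\ell$.

We first split $G$ into a small core and a collection of paths. We then express the scheduling of the paths as a perfect matching problem. Finally, we account for the core with a generating function.

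\subsection{The core and its pieces}

Let $B_0$ be the set of vertices whose degree is not two. If $G$ is a cycle, let $B_0$ consist of one arbitrary vertex instead. The \emph{core} $B$ is the set of vertices at distance at most two from $B_0$. Bounds of the following kind are well known~\cite{kw,ecology}; we include a short proof.

\begin{lemma}\label{lem:core}
We have $|B|\le130\ell$.
\end{lemma}

\begin{proof}
A tree with at least two vertices has $2+\sum_v\max\{\deg(v)-2,0\}$ leaves, and every forest $F$ in $G$ extends to a spanning tree. Hence $\sum_v\max\{\deg_F(v)-2,0\}\le\ell$. For any $S\subseteq V$, joining each vertex of $N[S]\setminus S$ to one neighbor in $S$ gives a forest, and so $|N[S]|\le3|S|+\ell$.

The same inequality shows that a maximal family of vertex-disjoint $K_{1,3}$ subgraphs has at most $\ell$ members. Let $S$ be its vertex set. By maximality, every vertex of degree at least three lies in $N[S]$, so there are at most $13\ell$ such vertices. At most $\ell$ vertices have degree one. Thus $|B_0|\le14\ell$, $|N[B_0]|\le43\ell$, and $|B|\le130\ell$.
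\end{proof}

An edge of $G$ is \emph{outer} if it has an end outside $B$. A \emph{port} is a vertex of $B$ incident with an outer edge. A port $u$ has distance two from $B_0$. It has one neighbor at distance three and one neighbor $u^-$ at distance one, and $u^-$ also has degree two. In particular, each port is incident with exactly one outer edge, and no two ports are adjacent. Each vertex outside $B$ is incident with exactly two outer edges.

A \emph{piece} is a pair $g=(i,K)$, where $i$ is a day and $K$ is the vertex set of a component of $G_i[B]$. Let $P_g$ be the set of ports in $K$. The next lemma is the only place where the algorithm uses intervals. It is an instance of the fact that interval graphs have no asteroidal triple~\cite{lb}.

\begin{lemma}\label{lem:ports}
Every piece contains at most two ports.
\end{lemma}

\begin{proof}
Suppose that $(i,K)$ contains three ports. Their intervals on day $i$ are pairwise disjoint, so we can name them $u_1,u,u_2$ from left to right. Take a path from $u_1$ to $u_2$ in $G_i[K]$. It avoids $u$, whose only possible neighbor in $K$ is $u^-$. It also avoids $u^-$, since passing through $u^-$ would require both of its neighbors, including $u$. So no interval on the path meets the interval of $u$. But the union of these intervals is connected and has points on both sides of the interval of $u$, a contradiction.
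\end{proof}

\subsection{A matching formulation outside the core}

For a day $i$ and an outer edge $e$, let $c_{i,e}=1$ if $e\in E_i$ and $c_{i,e}=2$ otherwise. Consider the following system in nonnegative integer variables $x,y,z,s$. Here $i$ ranges over the days, $e=uv$ over the outer edges, $g=(i,K)$ over the pieces with $P_g\ne\emptyset$, and $Q$ over the nonempty subsets of $P_g$.
\begin{align}
x_{i,v}+z_{i,e,v}&=1 &&\text{for all $i$, $e$, and both ends $v$ of $e$},\label{eq:copy}\\
z_{i,e,u}+z_{i,e,v}+s_{i,e}&=c_{i,e} &&\text{for all $i$ and $e=uv$},\label{eq:edge}\\
\textstyle\sum_i s_{i,e}&=\textstyle\sum_i c_{i,e}-2k &&\text{for all $e$},\label{eq:hub}\\
\textstyle x_{i,u}+\sum_{Q\ni u}y_{g,Q}&=1 &&\text{for all $g=(i,K)$ and $u\in P_g$},\label{eq:port}\\
\textstyle s_g+\sum_{|Q|=1}y_{g,Q}&=1 &&\text{for all $g$}.\label{eq:single}
\end{align}
The variable $x_{i,v}$ indicates that $v$ is rejected on day $i$. Note that the system has no fairness equation for an individual client. Equation~\eqref{eq:hub} takes its place. As a result, \emph{every variable occurs in at most two equations}. For $x_{i,v}$ this follows from the numbers of outer edges noted above, and for $y_{g,Q}$ it follows from Lemma~\ref{lem:ports}.

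Given a solution, let $Q_g=\{u\in P_g: x_{i,u}=0\}$ for every piece $g=(i,K)$. Since $|P_g|\le2$, equations~\eqref{eq:port} and~\eqref{eq:single} allow at most one nonzero variable $y_{g,Q}$ per piece. Therefore
\begin{equation}\label{eq:state}
y_{g,Q}=1\ \text{ if } Q=Q_g,\qquad y_{g,Q}=0\ \text{ otherwise.}
\end{equation}
A \emph{completion} of the solution chooses, for every piece $g=(i,K)$, an independent set $I_g$ of $G_i[K]$ with $I_g\cap P_g=Q_g$, such that every vertex of $B$ lies in exactly $k$ of these sets.

\begin{lemma}\label{lem:system}
A $k$-fair schedule exists if and only if some solution of \eqref{eq:copy}--\eqref{eq:single} has a completion.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ By rejecting further jobs, we may assume that every client is served exactly $k$ times. Let $x$ indicate rejection and $z$ indicate service, define $y$ by~\eqref{eq:state}, and define $s$ by~\eqref{eq:edge} and~\eqref{eq:single}. All values are nonnegative, and summing~\eqref{eq:edge} over the days gives~\eqref{eq:hub}. The sets of clients served in the pieces form a completion.

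$(\Leftarrow)$ On day $i$, serve the sets $I_g$ of that day's pieces and the clients $v\notin B$ with $x_{i,v}=0$. An end $v$ of an outer edge $e$, whether it is a port or not, is then served exactly if $z_{i,e,v}=1$. So~\eqref{eq:edge} rules out conflicts on outer edges. Every other edge of $G_i$ lies inside a piece and causes no conflict either.

Each client of $B$ is served exactly $k$ times. By~\eqref{eq:edge} and~\eqref{eq:hub}, the two ends of an outer edge are served $2k$ times in total. Every vertex outside $B$ is joined to $B$ by a path of outer edges, and induction along this path shows that it is served exactly $k$ times.
\end{proof}

If a right-hand side is negative, the answer is NO. Otherwise, we turn the system into a multigraph $\Gamma$ by the standard vertex-copying construction, which goes back to Tutte~\cite{tutte}.
\begin{itemize}
\item An equation with right-hand side $b$ becomes a group of $b$ vertices.
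\item We add a clique that has as many vertices as all the groups together.
\item For a variable occurring in two equations, we add all edges between the two groups. For a variable occurring in one equation, we add all edges between its group and the clique. In both cases the new edges are labeled with the variable.
\end{itemize}
The multigraph has $O(nm)$ vertices. Counting the labels in a perfect matching gives a solution of the system. Conversely, every solution arises in this way. Divide each group among the variables of its equation according to their values, and match these vertices along edges with the corresponding labels. Since $|V(\Gamma)|$ is even, an even number of clique vertices remains, and we pair them up.

For a perfect matching $M$ of $\Gamma$, we write $Q_g(M)$ for the set $Q_g$ of the associated solution.

\subsection{Accounting for the core}

We use the Pfaffian method for exact matching problems~\cite{cgm,mvv}. One obstacle is that a piece with $Q_g(M)=\emptyset$ has no $y$-labeled edge in $M$ that could carry its choices. We handle this by dividing out the contribution of the empty state, a normalization familiar from matchgates~\cite{valiant}.

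Write $B=\{v_0,\dots,v_{\beta-1}\}$ and $\code(I)=\sum_{v_j\in I}(m+1)^j$. For a piece $g=(i,K)$ and any $Q\subseteq P_g$, including $Q=\emptyset$, let
\[
f_{g,Q}(t)=\sum_{I}t^{\code(I)},
\]
where $I$ ranges over the independent sets of $G_i[K]$ with $I\cap P_g=Q$. Each vertex of $B$ lies in exactly $m$ pieces, so no carries occur when one code per piece is added in base $m+1$. Hence the number of completions of the solution associated with $M$ is the coefficient of $t^{k\cdot\code(B)}$ in $\prod_g f_{g,Q_g(M)}(t)$. This product has degree less than $\Delta:=(m+1)^\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
$(i)$ Order the vertices of $\Gamma$ and introduce an indeterminate $\xi_e$ for every edge. Let
\[
\Phi(\xi,t)=\sum_M\sgn(M)\prod_{e\in M}\xi_e\prod_g f_{g,Q_g(M)}(t),
\]
where $M$ ranges over the perfect matchings of $\Gamma$, and $\sgn(M)$ is the sign of the corresponding pairing in the Pfaffian. Let $\Phi^*(\xi)$ be the coefficient of $t^{k\cdot\code(B)}$. Different matchings give different monomials in $\xi$. By Lemma~\ref{lem:system}, $\Phi^*$ is therefore nonzero if and only if a $k$-fair schedule exists.

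We can evaluate $\Phi$ at positive integers as follows. The empty set is independent, so $f_{g,\emptyset}(t)\ge1$. Give an edge $e$ with label $y_{g,Q}$ the value $\xi_e f_{g,Q}(t)/f_{g,\emptyset}(t)$, and give every other edge $e$ the value $\xi_e$. Let $A$ be the skew-symmetric matrix whose entry $(a,b)$, for $a<b$, is the sum of the values of the edges between $a$ and $b$. Expanding the Pfaffian and using~\eqref{eq:state}, we obtain
\[
\Phi(\xi,t)=\Pf(A)\cdot\prod_g f_{g,\emptyset}(t).
\]
(If $\Gamma$ has no vertices, then $\Pf(A)=1$.) The Pfaffian of a rational matrix can be computed in polynomial time~\cite{msv}.

Choose each $\xi_e$ independently and uniformly from $\{1,\dots,|V(\Gamma)|+1\}$. Evaluate $\Phi$ at $t=1,\dots,\Delta$, interpolate, and accept if $\Phi^*(\xi)\ne0$. The degree of $\Phi^*$ is at most $|V(\Gamma)|/2$, so by the Schwartz--Zippel lemma~\cite{schwartz} a YES instance is accepted with probability at least $1/2$. The polynomials $f_{g,Q}$ are obtained by listing at most $2^\beta\le\Delta$ subsets per piece, and all numbers have bit length polynomial in $n$ and $\Delta$. By Lemma~\ref{lem:core}, the running time is $(m+1)^{O(\ell)}n^{O(1)}$.

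$(ii)$ Let the \emph{type} of a piece $(i,K)$ be the graph $G_i[K]$, with its vertex names. There are at most $2^{\beta^2}$ types, and each occurs at most once a day. The \emph{profile} of a perfect matching $M$ records, for each type and each nonempty set $Q$ of its ports, the number of pieces $g$ of that type with $Q_g(M)=Q$. For fixed $\ell$, a profile has a constant number of entries, each at most $m$, and it determines $\prod_g f_{g,Q_g(M)}(t)$. So we can list in polynomial time all candidate profiles for which this product contains $t^{k\cdot\code(B)}$. It remains to test whether one of them is the profile of a perfect matching.

Give weight $(m+1)^j$ to the edges labeled $y_{g,Q}$ if the type of $g$ and the set $Q$ index the $j$-th entry of the profile. Give weight $0$ to all other edges. By~\eqref{eq:state}, the weight of a perfect matching, written in base $m+1$, is its profile. Finally, replace each edge of weight $a$ by a path with $2a+3$ edges, color $a$ of the edges in odd positions red, and color the rest blue. The resulting graph has polynomial size, and testing a profile is an instance of \EM\ on it.
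\end{proof}

Paths and odd cycles need neither randomness nor an oracle. Write down only \eqref{eq:copy}--\eqref{eq:hub}, now for all edges of $G$. On an odd cycle, these equations already force every client to be served exactly $k$ times. On a path, add the equation $\sum_i x_{i,v}=m-k$ for one end $v$. In both cases each variable occurs at most twice, so one perfect matching computation suffices.

We can now derive the dichotomy.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The bounded case is Theorem~\ref{thm:few}$(i)$, and membership in NP is clear. In the unbounded case, $\mathcal C$ contains trees with arbitrarily many leaves. If their degrees are unbounded, then $\mathcal C$ contains all stars. Otherwise, root these trees. They have root-to-leaf paths on which arbitrarily many vertices have a child off the path. So they contain subdivisions of arbitrarily large combs, and $\mathcal C$ contains all combs. In either case, Theorem~\ref{thm:many} gives NP-hardness.
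\end{proof}

\section{Lower Bounds on Spiders}\label{sec:spiders}

All three parts of Theorem~\ref{thm:spiders} follow from one reduction. In \VM, we are given a loopless multigraph $H$, a vector $a(e)\in\mathbb Z_{\ge0}^d$ for each edge, and a target $t\in\mathbb Z_{\ge0}^d$, with all numbers in unary. The question is whether some perfect matching $M$ satisfies $\sum_{e\in M}a(e)=t$.

The plan is to represent a vertex by a position on a leg of the spider, and an edge by a day whose conflicts run from one position to the other. To make all these days rigid for a single weight function, we need the sum of the two positions to take only a few values. We first transform $H$ so that this is the case.

\subsection{A normal form for perfect matchings}

\begin{lemma}\label{lem:normal}
Given an instance of \VM, we can construct in polynomial time a graph $H'=(U,E')$, a partition $U=U_1\cup\dots\cup U_4$, a partition $E'=E'_1\cup E'_2\cup E'_3$, sets $W_1,\dots,W_d\subseteq E'$, and polynomially bounded positive integers $\psi(u)$, $u\in U$, and $\theta_1,\theta_2,\theta_3$ such that:
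\begin{itemize}
\item[\rm(N1)] Each $U_a$ is independent, and $\psi$ is injective on it.
\item[\rm(N2)] Every edge $uv\in E'_h$ satisfies $\psi(u)+\psi(v)=\theta_h$.
\item[\rm(N3)] For each $h$, all perfect matchings of $H'$ have the same number of edges in $E'_h$.
\item[\rm(N4)] The given instance is a YES instance if and only if $H'$ has a perfect matching $M$ with $|M\cap W_j|=t_j$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A$ be the largest entry of any vector $a(e)$. Name the vertices of $H$ by the consecutive integers $A+1,\dots,P$, and its edges by $1,\dots,q$. We build $H'$ from paths, and give each of its vertices a label $\lambda\in\mathbb Z^2$.
\begin{itemize}
\item For each vertex $v$ of $H$, create a \emph{row}. This is a path on $4q+1$ vertices with labels
\[
(v,-q),\ (-v,q),\ (v,-q+1),\ (-v,q-1),\ \dots,\ (-v,-q+1),\ (v,q).
\]
\item For each edge $e$ of $H$, with ends $u$ and $v$, create a \emph{link}. This is a path on $2(u+v)$ vertices with labels
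\[
(u,e),\ (1-u,-e),\ (u-1,e),\ (2-u,-e),\ \dots,\ (1-v,e),\ (v,-e).
\]
Its first vertex is the vertex labeled $(u,e)$ in the row of $u$, and its last vertex is the vertex labeled $(v,-e)$ in the row of $v$. Its inner vertices are new.
\end{itemize}
Let $U_1$ and $U_2$ be the vertices in odd and even positions of the rows, respectively. Let $U_3$ and $U_4$ be the inner vertices in odd and even positions of the links. Both ends of each link are in $U_1$, and each link has at least six vertices. So the four sets are independent. By inspection, $\lambda$ is injective on each of them.

The labels of two adjacent vertices add up to $(0,0)$, $(1,0)$, or $(0,1)$. Let $E'_1,E'_2,E'_3$ be the corresponding sets of edges. All labels lie in $[-P,P]\times[-q,q]$. On the integer points of this rectangle, the affine map
\[
(y,x)\mapsto(2q+1)(P+1+y)+x
\]
is positive and injective. Let $\psi(u)$ be the image of $\lambda(u)$. Then (N1) holds, and $\psi(u)+\psi(v)$ depends only on $\lambda(u)+\lambda(v)$, which gives (N2). Every perfect matching $M$ satisfies
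\[
\bigl(|M\cap E'_2|,\ |M\cap E'_3|\bigr)=\sum_{uv\in M}\bigl(\lambda(u)+\lambda(v)\bigr)=\sum_{u\in U}\lambda(u)
\]
and $|M|=|U|/2$, which gives (N3).

A link has an odd number of edges, and its inner vertices have degree two. A perfect matching therefore takes either all its edges in odd positions, covering both ends, or all its edges in even positions, covering neither. Call the link \emph{used} in the first case. In a row, the $2q$ vertices in even positions have to be matched within the row, so exactly one of the other $2q+1$ vertices is covered by a link. Conversely, a row with any one odd-position vertex removed has a unique perfect matching. Thus the sets of used links are exactly the perfect matchings of $H$.

The link of $e=uv$ has $u+v\ge A$ edges in odd positions. Put $a_j(e)$ of them into $W_j$. This gives (N4).
\end{proof}

\subsection{The reduction}

Fix an integer $J\ge2$. A \emph{long leg} with index $a$ is a path
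\[
c,\ x_{a,1},\ y_{a,1},\ x_{a,2},\ \dots,\ y_{a,J-1},\ x_{a,J}
\]
starting at the center $c$, with weights $w(x_{a,j})=J$ and $w(y_{a,j})=J+1$. All its vertices other than $c$ satisfy (W2). For $1\le p\le J$, the \emph{arm of depth $p$} is the subpath from $c$ to $x_{a,p}$. On this arm, let
\begin{equation}\label{eq:arm}
\pi(\text{the edge preceding }x_{a,j})=J-p+j\quad(j\le p),\qquad \pi(x_{a,j}y_{a,j})=p-j\quad(j<p).
\end{equation}
These numbers are positive. They add up to $w(v)$ at every vertex $v\ne c$ of the arm, and the arm contributes $J+1-p$ at $c$.

\begin{lemma}\label{lem:spider}
There is a polynomial-time many-one reduction from \VM\ to \FRIS\ that maps instances of dimension $d$ to instances whose overall conflict graph is a spider with $2d+7$ legs. The polynomial does not depend on $d$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:normal} and compute a perfect matching $M_0$ of $H'$. If there is none, or if $t_j>|M_0|$ for some $j$, the answer is NO. In that case we output one day whose conflict graph is a star with $2d+7$ leaves, and set $k=1$.

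Otherwise, let $J$ be one more than the largest of the numbers $\psi(u)$ and $\theta_h$. The spider $G$ has a center $c$, four long legs with indices $1,\dots,4$, and $2d+3$ leaves adjacent to $c$. These leaves are $z_1,z_2,z_3$ and $g_j,\bar g_j$ for $j\in\{1,\dots,d\}$. We set
\[
w(c)=2J+2,\qquad w(z_h)=\theta_h,\qquad w(g_j)=w(\bar g_j)=0.
\]
Condition (W2) holds at $z_h$ because $\theta_h<J$, and it holds at $c$ because $4J>2J+2$.

Create one day for every edge $uv\in E'$. Say that $u\in U_a$, $v\in U_b$, and $uv\in E'_h$; by (N1), $a\ne b$.
\begin{itemize}
\item The frame consists of the arm of depth $\psi(u)$ on leg $a$, the arm of depth $\psi(v)$ on leg $b$, and the edge $cz_h$.
\item For each $j$, we attach the guard $g_j$ to $c$ if $uv\in W_j$, and the guard $\bar g_j$ otherwise.
\end{itemize}
Apart from isolated vertices, this day is a caterpillar. Define $\pi$ by~\eqref{eq:arm} and $\pi(cz_h)=\theta_h$. By (N2), the values at $c$ add up to
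\[
(J+1-\psi(u))+(J+1-\psi(v))+\theta_h=2J+2=w(c),
\]
so the day is rigid.

We describe a choice of sides by the set $S\subseteq E'$ of days whose chosen side does \emph{not} contain $c$. Let $D_{a,j}$ be the set of edges of $H'$ with an end $u\in U_a$ such that $\psi(u)\ge j$. The number of chosen sides containing a given client is as follows.
\[
\begin{array}{c|cccc}
\text{client}& x_{a,j}& y_{a,j}& z_h& c\\ \hline
\text{number}& |D_{a,j}\cap S|& |D_{a,j+1}\setminus S|& |E'_h\cap S|& |E'\setminus S|
\end{array}
\]
Let the budget $r_v$ of each of these clients be its entry for $S=M_0$. Every side has weight equal to the cost of its day, so (W1) holds. Give $g_j$ the budget $t_j$ and $\bar g_j$ the budget $|M_0|-t_j$, and apply Lemma~\ref{lem:rigid}. By (N4), it suffices to show that $S$ satisfies (a) and (b) if and only if it is a perfect matching with $|S\cap W_j|=t_j$ for all $j$.

$(\Rightarrow)$ By (a), we have $|D_{a,j}\cap S|=|D_{a,j}\cap M_0|$ for all $a$ and $j$. For $u\in U_a$, property (N1) shows that $D_{a,\psi(u)}\setminus D_{a,\psi(u)+1}$ is the set of edges incident with $u$. So $S$, like $M_0$, contains exactly one of them. Hence $S$ is a perfect matching, and $|S|=|M_0|$. By (b), $|S\cap W_j|\le t_j$ and $|S\setminus W_j|\le|M_0|-t_j$. It follows that $|S\cap W_j|=t_j$.

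$(\Leftarrow)$ As $U_a$ is independent, every perfect matching has exactly $|\{u\in U_a:\psi(u)\ge j\}|$ edges in $D_{a,j}$. Together with (N3), this shows that the table is the same for $S$ as for $M_0$, which is (a). The equalities $|S\cap W_j|=t_j$ give (b).
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:spiders}]
\VM\ is W[1]-hard with respect to $d$, even when all vectors $a(e)$ have entries in $\{0,1\}$~\cite[Theorem~4]{ll}. \EM\ is the case $d=1$ with such entries. So $(i)$ and $(iii)$ follow from Lemma~\ref{lem:spider}.

For $(ii)$, ETH and the Sparsification Lemma~\cite{ipz} give an $\varepsilon>0$ such that 3-SAT with $s$ clauses cannot be solved in $O(2^{\varepsilon s})$ time. We adapt the textbook reduction from 3-SAT to \textsc{Subset Sum}, starting with one coordinate for each clause.
\begin{itemize}
\item For each variable, create two new vertices joined by two parallel edges, one for each truth value. The vector of an edge is the indicator vector of the clauses satisfied by that value.
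\item For each clause, create two new vertices joined by three parallel edges. Their vectors are $0$, $1$, and $2$ times the unit vector of the clause.
\end{itemize}
The formula is satisfiable if and only if some perfect matching has total $(3,\dots,3)$. No coordinate of the total of a perfect matching exceeds $5$. So we can split the coordinates into $d$ groups of size at most $\lceil s/d\rceil$ and read each group as one number in base $6$. This gives an equivalent instance of dimension $d$ with numbers below $6^{\lceil s/d\rceil}$.

Fix $\ell\ge24$ and let $d=\lfloor(\ell-7)/2\rfloor\ge\ell/3$. Lemma~\ref{lem:spider} produces an instance on a spider with at most $\ell$ legs in $s^{O(1)}6^{\gamma s/d}$ time, where $\gamma$ is an absolute constant. An $O((n+m)^{\delta\ell})$-time algorithm would then decide the formula in total time
\[
s^{O(1)}\cdot6^{\gamma s(1+\delta\ell)/d}\ \le\ s^{O(1)}\cdot6^{3\gamma s(1/\ell+\delta)}.
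\]
This is $O(2^{\varepsilon s})$ once $\delta$ and $1/\ell$ are below a threshold depending only on $\varepsilon$ and $\gamma$, a contradiction. The reduction is deterministic, so the same argument applies to randomized algorithms under randomized ETH.
\end{proof}

\section{Summary and Discussion}

We classified \FRIS\ on all classes of overall conflict graphs closed under topological minors. Unbounded max leaf number makes the problem NP-complete, and bounded max leaf number places it in RP. Under randomized ETH, the best exponent for max leaf number at most $\ell$ grows linearly with $\ell$. For each fixed bound $\ell\ge9$, derandomizing the problem is equivalent to derandomizing \EM.

\subsection{Generalizations}

Theorem~\ref{thm:few} also holds when each client $v$ has its own fairness parameter $k_v\le m$. Replace $2k$ by $k_u+k_v$ in~\eqref{eq:hub}, require a completion to cover each $v\in B$ exactly $k_v$ times, and replace the exponent $k\cdot\code(B)$ by $\sum_j k_{v_j}(m+1)^j$. The proofs are otherwise unchanged.

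In contrast, the theorem does not extend to arbitrary daily conflict graphs unless $\mathrm{NP}=\mathrm{RP}$.

\begin{proposition}\label{prop:forests}
If the daily conflict graphs may be arbitrary forests, then deciding whether a $k$-fair schedule exists is NP-hard even when the overall conflict graph is a spider with three legs.
\end{proposition}

\begin{proof}
We reduce from \textsc{Numerical 3-Dimensional Matching}, which is strongly NP-hard~\cite{gj}. We are given three lists of $N$ items with positive integer sizes of total $Nb$. We have to partition the items into triples of total size $b$, each with one item from every list. We may assume that $b\ge4$ and that all sizes are below $b$.

Take three long legs with $J=b$, and let $w(c)=2b+3$. Since $3b>2b+3$, condition (W2) holds. For each of the $\mu$ possible triples of total size $b$, create a day consisting of three arms, where the depth on leg $a$ is the size of the item from list $a$. By~\eqref{eq:arm}, the arms contribute $3(J+1)-b=w(c)$ at $c$, so the day is rigid.

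Let $R_{a,j}$ be the number of items of size at least $j$ in list $a$, and let $\mu_{a,j}$ be the number of days whose frame contains $x_{a,j}$. Give $x_{a,j}$ the budget $R_{a,j}$, give $y_{a,j}$ the budget $\mu_{a,j+1}-R_{a,j+1}$, and give $c$ the budget $\mu-N$. If a budget is negative, no partition exists. Otherwise, compute each cost from the side containing $c$. The difference between the two sides of (W1) is then
\[
J\cdot Nb-(J+1)(Nb-3N)-N(2b+3)=0.
\]
So Lemma~\ref{lem:rigid} applies. Condition (a) says that the days whose chosen side avoids $c$ are $N$ triples that use each size from each list as often as it occurs there. Items of equal size in a list are interchangeable, so such triples exist if and only if the required partition does.
\end{proof}

\subsection{Open problems}

\begin{itemize}
\item Paths are solvable in deterministic polynomial time, while spiders with nine legs are as hard as \EM. What happens for three to eight legs?
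\item If all processing times are equal, the daily conflict graphs have no induced claw. Theorem~\ref{thm:few} still applies, but our reductions do not. Where is the boundary in this case?
\item Theorem~\ref{thm:many} gives NP-hardness for any class in which connected graphs with max leaf number at least $s$ can be constructed in time polynomial in $s$. Can one classify all hereditary classes, including those whose branching vertices are extremely far apart?
\end{itemize}

\end{document}
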